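\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\hD}{\widehat{\mathcal{D}}}
\newcommand{\hK}{\widehat{K}}

\begin{document}

\title{Capacity Constraints and Output Scaling:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clark's theorem relates a cap on a risk-neutral agent's effort cost to a scaling down of output. As printed it is false: two of its three claims can fail at the critical scaling factor. Under an existence condition that cannot be weakened, we obtain everything it asserts above that factor from one identity. We determine when its inclusion of Pareto optimal sets extends to the critical factor. We also prove its claim about removing the cap under three further hypotheses, none of which can be omitted.
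\end{abstract}

\section{Introduction}

An agent who is working as hard as he can cannot be made to work harder. A principal who has brought him to this point should have little reason to revise the contract when output becomes more valuable to her. How far can this reasoning be taken when the available contracts and actions are arbitrary?

Theorem 1 of \citet{Clark2024}, which also appears as Proposition 2 of \citet{ClarkReggiani2021}, offers an answer for risk-neutral parties. It multiplies output by $\alpha\in[0,1]$, defines a critical factor $\alpha^*$, and makes three claims. First, optimal contracts stay optimal for all $\alpha\geq\alpha^*$. Second, a contract that is optimal for such an $\alpha$ and exhausts the agent's capacity is optimal in the original problem. Third, when cost is continuous, some contract that is optimal at $\alpha^*$ stays optimal once the cap is lifted.

This paper gives a simpler proof, but of a corrected statement, because the printed one is false. A three-state example with linear cost refutes the first claim at $\alpha=\alpha^*$, and refutes the third claim too.

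Clark's results are conditional on the existence of optimal contracts. With that proviso made precise, we prove the first claim for $\alpha>\alpha^*$ and the second for $\alpha>0$, assuming nothing else. We give a necessary and sufficient condition for the first claim at $\alpha^*$. We prove the third under three hypotheses that the earlier proofs use without establishing: compactness, slackness of the cap at some scale, and removability of a slack cap. We then verify the last of these in a concave one-dimensional effort model in which the original optimum exhausts capacity.

The idea is that the scaled principal maximizes a weighted average of two things: her original profit, and the negative of expected pay. Expected pay is the agent's utility plus his cost. Compare an original optimum with a rival that exhausts capacity and leaves the agent no worse off. The original optimum earns at least as much profit and pays no more, so it does at least as well under any weights.

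\section{Framework}

The model is that of \citet{Clark2024}. There is a finite set of states $\Omega$, an output function $y:\Omega\to\mathbb{R}$, a cost function $c:\Delta(\Omega)\to\mathbb{R}$, and a set of contracts $\cB\subseteq\mathbb{R}^\Omega$. Without a cap, the agent can choose any distribution in a set $\hD\subseteq\Delta(\Omega)$. With \textit{capacity} $k$, he is confined to
\[
\cD=\{p\in\hD : c(p)\leq k\}.
\]

For a \textit{profile} $z=(b,p)$, write $c(z)=c(p)$. In \textit{problem $\alpha$}, where $\alpha\in[0,1]$, the agent and the principal receive
\[
U(z)=E_p[b]-c(p)\qquad\text{and}\qquad V_\alpha(z)=E_p[\alpha y-b].
\]
The original problem is problem $1$.

We call $(b,p)$ \textit{feasible} when $b\in\cB$ and $p$ maximizes $U(b,\cdot)$ over $\cD$. This does not depend on $\alpha$. One profile \textit{improves on} another when it is at least as good for both parties and better for one. A feasible profile is \textit{Pareto optimal} when no feasible profile improves on it.

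\section{Examples}

Two instances of the model will be used below.

\subsection{Concave effort}\label{sec:effort}

Let $\hD=\{p_e:e\in I\}$ for an interval $I$ of effort levels. Suppose that $c(p_e)$ is convex and strictly increasing in $e$, that $E_{p_e}[y]$ is concave in $e$, and that $U(b,p_e)$ is concave in $e$ for every $b\in\cB$. We call this the \textit{concave effort model}. If there are two states and $e$ is the probability of success, the condition on cost implies the other two, whatever $\cB$ is.

\subsection{Three states and three contracts}\label{sec:three}

Let $\Omega=\{0,1,2\}$, $y=(0,3,24)$, $\hD=\Delta(\Omega)$, $c(p)=4(p(1)+p(2))$, and $k=2$. Let $\cB$ consist of the three contracts below. Each has a unique best response, so there are three feasible profiles:
\[
\begin{array}{c|ccccc}
 & b & p & c & U & V_\alpha\\ \hline
x_0 & (2,2,2) & (1,0,0) & 0 & 2 & -2\\
x_1 & (0,6,0) & (1/2,1/2,0) & 2 & 1 & 3\alpha/2-3\\
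x_2 & (11,11,17) & (1/2,0,1/2) & 2 & 12 & 12\alpha-14
\end{array}
\]

\section{Result}

Let $\cP(\alpha)$ be the set of Pareto optimal profiles of problem $\alpha$. Among its members with $U\geq r$, those with the least $U$ form the set $\cP(\alpha,r)$. Fix $r$ with $\cP(1,r)\neq\emptyset$, and let $u$ be the agent's utility on $\cP(1,r)$. Put
\[
A=\{\alpha\in[0,1] : c(z)<k\text{ for all }z\in\cP(\alpha,u)\},\qquad \alpha^*=\sup A,
\]
with $\sup\emptyset=0$.

Let $K$ be the set of feasible profiles with $U\geq u$. Define $\hK$ in the same way with $\hD$ in place of $\cD$. A profile \textit{solves uncapped problem $\alpha$} if it maximizes $V_\alpha$ over $\hK$.

In this notation, Clark's three claims are:
\begin{enumerate}
\item[(C1)] $\cP(\alpha,u)\supseteq\cP(1,r)$ for $\alpha\in[\alpha^*,1]$.
\item[(C2)] If $\alpha\in[\alpha^*,1]$, $z\in\cP(\alpha,u)$, and $c(z)=k$, then $z\in\cP(1,r)$.
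\item[(C3)] If $c$ is continuous, some member of $\cP(\alpha^*,u)$ solves uncapped problem $\alpha^*$.
\end{enumerate}

\paragraph{A counterexample.} Take $r=1$ in Section \ref{sec:three}. For $\alpha>2/3$ the principal strictly prefers $x_1$ to the other two profiles, so $u=1$ and $\cP(\alpha,1)=\{x_1\}$. For $\alpha\leq 2/3$ the profile $x_0$ is Pareto optimal and improves on $x_1$, so $\cP(\alpha,1)=\{x_0\}$. Hence $\alpha^*=2/3$, and (C1) fails at $\alpha^*$.

Without the cap, the agent answers the third contract with $p=(0,0,1)$. This gives $U=13$ and $V_{2/3}=-1$, which both parties strictly prefer to $x_0$. So (C3) fails, and it also fails if ``solves'' is read as ``is Pareto optimal in.''

\paragraph{Existence.} Clark does not formalize his proviso that optimal contracts exist. We use the following version.
\begin{enumerate}
\item[(E)] For each $\alpha\in[0,1]$ and $x\in\cP(1,r)$, some member of $\cP(\alpha)$ is at least as good as $x$ for both parties in problem $\alpha$.
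\end{enumerate}
Condition (E) holds if $c$ is continuous and $K$ is compact. In that case $\cP(\alpha,u)$ is the nonempty set obtained by maximizing $V_\alpha$ over $K$ and breaking ties in the agent's favor. For continuous $c$, compactness of $\cB$ and $\hD$ gives compactness of $K$.

\begin{theorem}\label{thm:main}
Assume \textup{(E)}.
\begin{enumerate}
\item[(a)] $\cP(\alpha,u)\supseteq\cP(1,r)$ for every $\alpha\in[0,1]\setminus A$, and in particular for every $\alpha\in(\alpha^*,1]$.
\item[(b)] If $\alpha\in(0,1]$, $z\in\cP(\alpha,u)$, and $c(z)=k$, then $z\in\cP(1,r)$.
\item[(c)] Every member of $\cP(1,r)$ maximizes $V_{\alpha^*}$ over $K$. We have $\cP(\alpha^*,u)\supseteq\cP(1,r)$ if and only if no maximizer gives the agent more than $u$.
\item[(d)] Suppose that $c$ is continuous, $K$ is compact, $A$ is nonempty, and
\begin{enumerate}
\item[\textup{(S)}] for each $\alpha\in A$, some member of $\cP(\alpha,u)$ solves uncapped problem $\alpha$.
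\end{enumerate}
Then some member of $\cP(\alpha^*,u)$ solves uncapped problem $\alpha^*$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) use (E) only at the $\alpha$ in question, and the inclusion in (C1) itself implies (E) at that $\alpha$. So no weaker hypothesis could give (C1) above $\alpha^*$.

If $A\neq\emptyset$, part (b) gives all of (C2), since $\alpha^*=0$ then forces $0\in A$ and makes (C2) vacuous at $0$. The Appendix shows that the remaining restrictions are needed.

\section{Proof}

Fix $x\in\cP(1,r)$. For every $\alpha$,
\begin{equation}\label{eq:opt}
V_\alpha(z)\geq V_\alpha(x)\qquad\text{for all }z\in\cP(\alpha,u).
\end{equation}
Indeed, the profile $w$ supplied by (E) has $U(w)\geq u$, so $U(w)\geq U(z)$ by the definition of $\cP(\alpha,u)$. As $z$ is Pareto optimal, $V_\alpha(z)\geq V_\alpha(w)\geq V_\alpha(x)$.

\paragraph{Step 1: parts (a) and (b).} Let $z\in\cP(\alpha,u)$ have $c(z)=k$. Such a $z$ exists exactly when $\alpha\notin A$. The identity $V_\alpha=\alpha V_1-(1-\alpha)(U+c)$ turns \eqref{eq:opt} into
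\begin{equation}\label{eq:key}
\alpha\,\bigl[V_1(x)-V_1(z)\bigr]+(1-\alpha)\,\bigl[U(z)-u+k-c(x)\bigr]\leq 0.
\end{equation}
Since $U(z)\geq u$, both brackets are nonnegative: the first because $x\in\cP(1)$, the second because $c(x)\leq k$. For the same reasons, both would be positive if $U(z)>u$. Hence $U(z)=u$ and both summands vanish.

So $x$ and $z$ have the same payoffs in problem $\alpha$, which gives $x\in\cP(\alpha,u)$. If $\alpha>0$, they also have the same payoffs in problem $1$, which gives $z\in\cP(1,r)$.

\paragraph{Step 2: parts (c) and (d).} By Pareto optimality, $x$ maximizes $V_\alpha$ over $K$ for $\alpha=1$ and for every $\alpha\in(\alpha^*,1]$. By continuity in $\alpha$, it does so at $\alpha^*$. The feasible profiles that improve on $x$ at $\alpha^*$ are therefore exactly the maximizers with $U>u$. This proves (c).

If $\alpha^*\in A$, part (d) is an instance of (S). Otherwise $x\in\cP(\alpha^*,u)$ by (a). The set $K\cap\hK$ is nonempty by (S). It is compact because it is cut out of $K$ by weak incentive inequalities between continuous functions. By (S) and \eqref{eq:opt}, every $\alpha\in A$ satisfies
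\begin{equation}\label{eq:value}
\max_{K\cap\hK}V_\alpha\;\geq\;V_\alpha(w)\qquad\text{for all }w\in\hK\cup\{x\}.
\end{equation}
Both sides are Lipschitz in $\alpha$ with constant $\max|y|$, so \eqref{eq:value} holds at $\alpha^*$. A profile attaining the maximum at $\alpha^*$ thus solves the uncapped problem. It is also feasible and at least as good as $x$ for both parties. So it has the same payoffs as $x$ and lies in $\cP(\alpha^*,u)$. \hfill$\Box$

\section{Application to Concave Problems}

Condition (S) says that a slack cap can be removed. In the concave effort model it can be derived from the primitives, with no convexity assumption on $\cB$.

\begin{proposition}
In the concave effort model, suppose that $c$ is continuous, $K$ is compact, $A$ is nonempty, and $c(x)=k$ for some $x\in\cP(1,r)$. Then \textup{(S)} holds. Moreover, some member of $\cP(\alpha^*,u)$ both solves uncapped problem $\alpha^*$ and is Pareto optimal in it.
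\end{proposition}

\begin{proof}
Let $\bar e$ be the effort in $x$, so that the cap reads $e\leq\bar e$. Take $\alpha\in A$ and $z\in\cP(\alpha,u)$. The effort in $z$ is below $\bar e$, so it is a local maximum of the agent's concave objective on $I$. It is therefore a global maximum, and $z\in\hK$.

Total surplus $U+V_\alpha=\alpha E_{p_e}[y]-c(p_e)$ is concave in $e$. By \eqref{eq:opt} and $U(z)\geq u$, it is at least as large at the effort in $z$ as at $\bar e$. So it does not increase beyond $\bar e$. Every profile in $\hK\setminus K$ has effort above $\bar e$, and hence
\begin{equation}\label{eq:surplus}
U(w)+V_\alpha(w)\leq u+V_\alpha(x)\qquad\text{for all }w\in\hK\setminus K.
\end{equation}
For these $w$ we get $V_\alpha(w)\leq V_\alpha(x)\leq V_\alpha(z)$. Since $z$ also maximizes $V_\alpha$ over $K$, (S) follows.

Now let $x^*$ be given by Theorem \ref{thm:main}(d). An uncapped improvement $w$ on $x^*$ would lie in $\hK\setminus K$ and satisfy $U(w)+V_{\alpha^*}(w)>u+V_{\alpha^*}(x)$. This contradicts \eqref{eq:surplus}, which extends to $\alpha^*$ by continuity.
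\end{proof}

\subsection{Convex costs in several dimensions}

In their Proposition 3, \citet{ClarkReggiani2021} say that the cap does not bind when the agent would keep his action if it were lifted. This weaker form of (C3) holds for convex costs without (S).

\begin{proposition}
Suppose that $\hD$ is convex, $c$ is convex and continuous, $K$ is compact, and $A$ is nonempty. Then some member of $\cP(\alpha^*,u)$ lies in $\hK$.
\end{proposition}

\begin{proof}
A best response in $\cD$ with $c(p)<k$ is a local, and hence global, maximum of the agent's concave objective on $\hD$. So $\emptyset\neq\cP(\alpha,u)\subseteq K\cap\hK$ for $\alpha\in A$. If $\alpha^*\in A$, we are done. Otherwise repeat the proof of (d), using \eqref{eq:value} for $w=x$ only.
\end{proof}

\section{Discussion}

The scaled problem, the factor $\alpha^*$, and the comparison of an original optimum with a scaled one are due to \citet{Clark2024} and \citet{ClarkReggiani2021}. The two papers give essentially the same proof, and it is the only one we know of. It bounds the difference in expected pay above and below by multiples of the difference in expected output. It deduces the signs of both differences, which requires setting $\alpha=1$ aside. It then brings in participation and works back through the chain to equate costs, pay, and output in turn.

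Step 1 starts from the same optimality conditions but replaces this chain with the single comparison \eqref{eq:key}. Expected output never has to be compared, and $\alpha=1$ needs no separate treatment. The underlying fact, that a point which is best under two objectives is best under their weighted averages, is standard. Its use on an arbitrary feasible set is in the spirit of the multiplier method of \citet{Everett1963}.

Part (d) keeps the earlier idea of approaching $\alpha^*$ from below, but takes the limit of a value instead of extracting a convergent subsequence of profiles. Continuity of $c$ and compactness of $K$ serve only to ensure that a maximum is attained.

The earlier argument has three gaps, which account for the corrections. It takes an optimum with cost $k$ at every $\alpha\geq\alpha^*$, although there is none at $\alpha^*$ when $\alpha^*\in A$. It infers compactness of $K$ from continuity of $c$. Finally, it treats a slack cap as removable. Section \ref{sec:three} shows why this last step is unsafe even with linear cost: lifting the cap can make a different contract much more productive.

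\section{Conclusion}

Given the existence condition (E), everything Clark's theorem asserts above the critical factor follows from writing the scaled objective as an average of profit and negative pay. At the critical factor an original optimum is still best for the principal, although it may lose a tie to a profile that the agent prefers. Removing the cap altogether requires further hypotheses, such as those of Theorem \ref{thm:main}(d). Applications that rely on that step, including Clark's derivation of a mix of debt and equity, need to check them.

\appendix
\section{Appendix}

In these examples there are two states, $y=(0,2)$, and $r=0$. We identify a distribution with the probability $p$ of high output. Unless stated otherwise, $\hD=[0,1]$.

\subsection{Existence}

It is not enough in place of (E) that every $\cP(\alpha,u)$ be nonempty. Take $\hD=(0,1]$, $c(p)=p$, $k=1$, and the two contracts $b=(0,1)$ and $b'=(0,2)$. The feasible profiles are all $(b,p)$, with $U=0$ and $V_\alpha=(2\alpha-1)p$, together with $(b',1)$, which has $U=1$ and $V_\alpha=2\alpha-2$.

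For $\alpha\geq1/2$ we have $(b,1)\in\cP(\alpha,0)$. For $\alpha<1/2$ the profile $(b,p/2)$ improves on $(b,p)$, so $\cP(\alpha,0)=\{(b',1)\}$. Thus $\alpha^*=0$, and the conclusions of (a) and (b) fail on $(0,1/2)$.

\subsection{The converse at zero}

Take $c\equiv0$, $k=0$, and $\cB=\{(0,0)\}$. Then (E) holds and $\alpha^*=0$. Every feasible profile has cost $k$ and lies in $\cP(0,0)$, but only the one with $p=1$ lies in $\cP(1,0)$. So (b) does not extend to $\alpha=0$.

\subsection{Removing the cap}

Section \ref{sec:three} satisfies every hypothesis of (d) except (S). For the other two added hypotheses, take $c(p)=p^2$ and $k=1/4$. Let $s$ denote a contract's bonus for high output. If $s>1$, the agent chooses $p=1/2$ with the cap and $p>1/2$ without it.

If $\cB=\{(0,2)\}$, every hypothesis holds except $A\neq\emptyset$. The conclusion fails because $K\cap\hK=\emptyset$.

If $\cB$ consists of all contracts with $s\neq1$, every $p\in[0,1/2]$ can be implemented with any division of surplus. So $\cP(\alpha,0)$ consists of the feasible profiles with $U=0$ and $p=\min\{\alpha,1/2\}$. Then $A=[0,1/2)$, and every hypothesis holds except compactness. Each member of $\cP(1/2,0)$ has $s>1$, so none lies in $\hK$.

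\subsection{Dependence on capacity}

Outside the statement of his theorem, \citet{Clark2024} asserts that $\alpha^*$ increases with $k$. This too needs further assumptions. Take $\cB=\mathbb{R}^2$, $c(p)=\sqrt p$, and $k\in(1/2,1]$. Contracts of the form $\alpha y$ plus a constant are available, so a feasible profile is Pareto optimal exactly when it maximizes the surplus $2\alpha p-\sqrt p$ over $[0,k^2]$. This function is convex, and $p=k^2$ is a maximizer exactly when $\alpha\geq1/(2k)$. Hence $\alpha^*=1/(2k)$, which decreases with $k$.

\begin{thebibliography}{}

\bibitem[Clark(2024)]{Clark2024}
Clark, A. (2024). Capacity constraints in principal-agent problems. arXiv:2412.01760. Manuscript dated May 2017.

\bibitem[Clark and Reggiani(2021)]{ClarkReggiani2021}
Clark, A., \& Reggiani, G. (2021). Contracts for acquiring information. arXiv:2103.03911.

\bibitem[Everett(1963)]{Everett1963}
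Everett, H. (1963). Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. \textit{Operations Research}, 11(3):399--417.

\end{thebibliography}
\end{document}
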